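# SIMULTANEOUS INFERENCE FOR THE DISTRIBUTIONS OF INDEPENDENT FUNCTIONAL PRINCIPAL COMPONENT SCORES WITHOUT EIGENVALUE GAPS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that the distributions of independent functional principal component (FPC) scores can be estimated without any separation between the eigenvalues. We assume bounded eighth moments, a bound on the score densities, a tail condition on the eigenvalues that allows ties, and sufficiently dense noisy observation of $n$ curves. The cumulative distribution function (CDF) of the $k$th score is then estimated with uniform error of order $\sqrt{k/n}$, simultaneously for all $k$ up to a small multiple of $n$. This holds up to signs and a permutation, which moves a label only between eigenvalues that agree to relative order $\sqrt{k/n}$. Any number of scores may be normal or nearly normal, so the eigenfunctions need not be identifiable. A lower bound shows that the rate is minimax optimal. Conservative finite-sample confidence bands and a rate-optimal test of normality follow. The estimator uses the constants in the assumptions and is not claimed to be computationally efficient.

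*Key words and phrases:* Eigenvalue gap, Functional principal component scores, Minimax rate, Simultaneous confidence band, Stein's method.

## 1. Introduction

The mean and covariance of a random curve describe it only to second order. When its FPC scores are independent, the rest of its law is determined by their marginal distributions. This paper asks how many of these distributions can be learned from $n$ curves, and how accurately. The data are

$$Y_{ij}=\eta_i(j/N)+\sigma(j/N)\varepsilon_{ij},\qquad \eta_i=m+\sum_{k\ge1}\xi_{ik}\phi_k,\qquad i\le n,\ j\le N. \tag{1.1}$$

Here $\phi_k=\lambda_k^{1/2}\psi_k$, the covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and its eigenfunctions $\psi_k$ form an orthonormal basis of $L^2[0,1]$. The $k$th standardized score has CDF $F_k$.

Delaigle and Hall (2010) studied estimators of the score densities. Cai and Hu (2024), our starting point, constructed simultaneous confidence bands (SCBs) for $F_k$ and goodness-of-fit tests for $O(\log n)$ independent scores with distinct eigenvalues. Both papers project the curves on sample eigenfunctions. At a tie, these functions choose a random basis of the eigenspace (Anderson (1963)), so the estimated scores are linear combinations of the true ones. Ties are natural: stationary periodic processes have eigenvalues in equal pairs. Moreover, under polynomial decay most relative spacings are small at large indices. Recent theory for diverging indices, such as Yan and Yao (2026) and Cai, Li and Hu (2026), concerns eigenvalues and eigenfunctions rather than $F_k$.

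Independent component analysis resolves ties through non-normality; see Comon (1994), Samarov and Tsybakov (2004) and Samworth and Yuan (2012). Auddy and Yuan (2023) obtained the optimal rate $\sqrt{d/n}$ for $d$ mixing directions when the excess kurtoses are bounded away from zero. Close to normality, however, the directions are lost (Sokol, Maathuis and Falkeborg (2014)). This is the case that matters in a test of normality.

We prove that the distributions require neither spacing nor non-normality. Under Assumptions (A1)–(A3) below, which concern the scores, the eigenvalue tails and the density of the design, our estimator satisfies

$$|\widehat\lambda_k/\lambda_{\pi(k)}-1|+\|\widehat F_k-F_{\pi(k)}\|_\infty\le C\sqrt{\{k+\log(2/\alpha)\}/n},\qquad k\le\kappa,$$

with probability at least $1-\alpha$, for one permutation $\pi$ and one choice of signs. The number $\kappa$ can be a small multiple of $n$, and the rate is optimal.

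Cai and Hu (2024, Remark 2) noticed that eigenfunction errors have no first-order effect on the estimated CDF. Our result is a global form of that observation, valid even when these errors are of order one. The closest earlier result in spirit is the Weyl-type inequality of Auddy and Yuan (2022) for orthogonally decomposable tensors, which matches one cumulant per component without a gap. Linear stability of Bernstein's characterization, in terms of characteristic functions, is also related; see Mahvari and Kramer (2023).

Two further difficulties arise here. Entire CDFs must be matched in supremum norm, without smoothness of the densities. Each CDF must also be attached to the right eigenvalue, including those of the nearly normal scores. Proposition 1 shows that closeness of the covariance and of all projections of fixed dimension does not achieve this.

Section 2 defines the estimator, Section 3 states the main results, and Section 4 derives bands and tests. Section 5 concludes. The proofs are in the Supplementary Material that follows it.

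## 2. Methodology

### 2.1 Recovering trajectories

Let $X_1,\dots,X_n$ be obtained by applying one fixed linear smoother to the data of each subject. They are independent copies of

$$X=\mu+\sum_k\xi_k\phi_k+e,\qquad e=\sum_l\omega_lg_l. \tag{2.1}$$

The sequence $\omega$ lists the scores and the measurement errors, and the functions $g_l$ are deterministic. Write $\Lambda$ for the covariance operator of $e$. Fully observed curves correspond to $e=0$.

For example, let $X_i$ be the step function of the averages of $Y_{ij}$ over $M$ equal bins, where $M$ divides $N$. If $\sigma$ is bounded and $\operatorname{Var}\{\eta(x)-\eta(x')\}=O(|x-x'|^{2\varpi})$, then

$$\operatorname{tr}\Lambda=O(M^{-2\varpi}+M/N),\qquad \|\Lambda\|_{\rm op}=O(M^{-2\varpi}+1/N). \tag{2.2}$$

### 2.2 Estimating the CDFs of FPC scores

A *model* $P$ specifies all the ingredients of (2.1). Let $\mathcal P$ be the class of models satisfying (A1)–(A3) of Section 3, with constants $R$ and $L$. Given $\kappa$ and $\alpha\in(0,1)$, put

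$$D=(4R+1)\kappa,\quad t=\lceil\log(2/\alpha)\rceil,\quad \delta_d=\sqrt{(d+t)/n},\quad |u|_d^2=\langle\Gamma u,u\rangle+\lambda_d\|u\|^2 .$$

The norm $|\cdot|_d$ is computed in the model under consideration.

Split the sample into three equal parts, one for each stage below, discarding remainders. Within a part, pair the curves and divide the pairs $(X,\widetilde X)$ into $d+t$ equal blocks. For functions $g,h$ of a curve, let $\widehat C_d(g,h)$ be the median of the block averages of $\frac12\{g(X)-g(\widetilde X)\}\{h(X)-h(\widetilde X)\}$. Each condition below is imposed for all $d\le D$.

**Stage 1.** Let $\mathcal C_1$ consist of the models in $\mathcal P$ such that

$$|\widehat C_d(\langle X,u\rangle,\langle X,w\rangle)-\langle\Gamma u,w\rangle|\le C_1\delta_d|u|_d|w|_d\quad\text{for all }u,w.$$

Choose $\bar P\in\mathcal C_1$. Let $\Pi_d$ be the orthogonal projection on $S_d=\operatorname{span}\{\bar\psi_j:\bar\lambda_j>\bar\lambda_d/64\}$.

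**Stage 2.** Let $\mathbb P_n$ be the empirical law of the second part. Let $\mathcal C_2$ consist of the models in $\mathcal C_1$ such that

$$|\mathbb P_n(A)^{3/5}-P(X\in A)^{3/5}|\le C_2\delta_d$$

for every intersection $A$ of two open half-spaces with normals in $S_d$. Choose $P^\circ\in\mathcal C_2$.

**Stage 3.** Define

$$\gamma_j(x)=\mathbb E\{\xi_j^\circ(\xi_j^\circ-x)_+\}-\mathbb P(\xi_j^\circ>x),\qquad J=\{j\le D:\sup_x|\gamma_j(x)|>K\delta_j\}.$$

The function $\gamma_j$ vanishes for a normal score, so $J$ indexes the visibly non-normal components of $P^\circ$. For $j\in J$, choose $x_j$ such that $\gamma_j:=\gamma_j(x_j)$ satisfies $|\gamma_j|>K\delta_j$, and put $p_j=\mathbb P(\xi_j^\circ>x_j)$. For $j$ in $J_d=\{j\in J:2/3\le\lambda_j^\circ/\lambda_d^\circ\le3/2\}$, set

$$W_j=(\lambda_j^\circ)^{-1/2}\langle X-\mu^\circ,\Pi_d\psi_j^\circ\rangle,\quad H_j=(W_j-x_j)_+-p_jW_j,\quad H_y=\sum_{j\in J_d}y_jH_j .$$

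Let $\mathcal C_3$ consist of the models $P\in\mathcal C_2$ such that

$$|\widehat C_d(\langle X,u\rangle,H_y)-\operatorname{Cov}_P(\langle X,u\rangle,H_y)|\le C_3\delta_d|u|_d\|y\|\quad\text{for all }u,y.$$

The covariance between $X$ and $H_j$ is a form of the FastICA update of Hyvärinen (1999). Stage 3 controls these updates jointly, in operator norm.

The estimator $(\widehat\lambda_k,\widehat\psi_k,\widehat F_k)_{k\ge1}$ is taken from any $\widehat P\in\mathcal C_3$. If a stage leaves no model, set $\mathcal C_3=\emptyset$. Each choice uses only the parts of the sample seen so far. The constraints are Borel, so universally measurable choices exist by the Jankov–von Neumann theorem.

## 3. Theoretical properties

Write $\Phi$ for the standard normal CDF and $a\wedge b=\min(a,b)$. Fix an integer $R\ge1$ and a number $L\ge R$.

(A1) The variables $\omega_l$ are independent, with mean zero, variance one and $\mathbb E\omega_l^8\le L$. Each score has a density $f_k$ with $\sup_x(1+|x|)f_k(x)\le L$.

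(A2) $\sum_{j>k}\lambda_j\le Rk\lambda_k$ for all $k$.

(A3) $\operatorname{tr}\Lambda\le Lk\lambda_k$ and $\|\Lambda\|_{\rm op}\le Lk\lambda_k/n$ for all $k\le D$.

The conditions on the scores in (A1) are weaker than those of Cai and Hu (2024), although we ask for more moments of the errors. Assumption (A2) holds whenever $\lambda_k\asymp k^{-\tau}$ with $\tau>1$, and it permits multiplicities of order $k$. For such eigenvalues, (2.2) shows that (A3) holds with a suitable $L$ if

$$M^{2\varpi}\gtrsim n\kappa^{\tau-1}\quad\text{and}\quad N\gtrsim\kappa^{\tau-1}\max(n,M).$$

For bounded $\kappa$ and $M=N$, this follows from the design conditions of Cai and Hu (2024).

We say that $\widehat P$ *matches* $P$ if, after changing the signs of some pairs $(\psi_k,\xi_k)$, there is a permutation $\pi$ of the positive integers such that

$$|\widehat\lambda_k/\lambda_{\pi(k)}-1|+|\lambda_{\pi(k)}/\lambda_k-1|+\|\widehat F_k-F_{\pi(k)}\|_\infty\le C\delta_{k\wedge\pi(k)}, \tag{3.1}$$

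$$\|F_{\pi(k)}-\Phi\|_\infty\,\|\widehat\psi_k-\psi_{\pi(k)}\|\le C\delta_{k\wedge\pi(k)} \tag{3.2}$$

whenever $k\wedge\pi(k)\le\kappa$.

**Theorem 1.** *There are positive constants $C_1,C_2,C_3,K,C,c$, depending only on $L$, with the following property. If the true model $P$ satisfies (A1)–(A3) and $\delta_\kappa\le c$, then with probability at least $1-\alpha$, $P$ belongs to $\mathcal C_3$ and every $\widehat P\in\mathcal C_3$ matches $P$.*

**Remark 1.** The matching accounts for each of the first $\kappa$ true components and each of the first $\kappa$ estimated ones exactly once. Signs, and labels within a tie, are not identifiable. By (3.2), non-normality improves the estimation of the eigenfunctions, whereas (3.1) does not depend on it.

The rate cannot be improved, even with fully observed curves and known covariance.

**Theorem 2.** *Let $\tau>1$. There are constants $R,L,c_0>0$, depending only on $\tau$, such that for every $1\le k\le n$ the class $\mathcal P$ contains a finite family of models with the following properties. They have $\mu=0$, $e=0$ and a common covariance, with $\lambda_j\asymp j^{-\tau}$ and $\lambda_{k+1}\le\lambda_k/4$.*

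*(i) One model is Gaussian, and the others have $\|F_k-\Phi\|_\infty\ge2c_0\sqrt{k/n}$. For every test of the first against the others, the type I error and the largest type II error add up to at least $0.8$.*

*(ii) For any estimators $\widehat F_1,\dots,\widehat F_k$, some model of the family satisfies*

$$\mathbb P\Big(\min\ \max_{j\le k}\|\widehat F_j-F_{\pi(j)}\|_\infty\ge c_0\sqrt{k/n}\Big)\ge0.4,$$

*where the minimum is over signs and permutations $\pi$ of $\{1,\dots,k\}$.*

For this covariance, $\kappa=k$ and $c$ small, the permutation in Theorem 1 preserves $\{1,\dots,k\}$, so the two theorems bound the same loss. Thus, given (A3), any $o(n)$ leading distributions can be estimated consistently, uniformly over $\mathcal P$. A number proportional to $n$ cannot.

The next result explains why Stage 3 uses functions of many coordinates at once.

**Proposition 1.** *Let $F$ be a standardized non-normal law with a finite third absolute moment. There are centered vectors $X_m,X_m'$ in $\mathbb R^{m^2+1}$, each with independent principal component scores and eigenvalues in $[1,2]$, such that the following hold. In each vector one score is normal and all the others have law $F$. The normal score has eigenvalue $1$ in $X_m$ and eigenvalue $2$ in $X_m'$. Yet the covariance matrices differ by $1/m$ in operator norm and, for every $r$,*

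$$\sup_{\|u\|\le r}\big|\mathbb Ee^{\mathrm i\langle X_m,u\rangle}-\mathbb Ee^{\mathrm i\langle X_m',u\rangle}\big|\to0\qquad(m\to\infty).$$

## 4. Simultaneous inference

The two corollaries below are immediate from Theorem 1 and hold under its conditions.

### 4.1 SCBs for the distributions of FPC scores

**Corollary 1.** *With probability at least $1-\alpha$, the bands $\widehat F_k\pm C\delta_k$ cover $F_{\pi(k)}$ for all $k\le\kappa$, with the signs and permutation of (3.1). On the same event, $\pi(k)=k$ for every $k\le\kappa$ such that $\min_{j\ne k}|\lambda_j/\lambda_k-1|>C\delta_k$.*

### 4.2 Uniform testing for FPC scores

To test a hypothesis $\mathcal H_0\subset\mathcal P$, reject when $\mathcal C_3\cap\mathcal H_0=\emptyset$.

**Corollary 2.** *This test has level at most $\alpha$. Its power is at least $1-\alpha$ against every $P\in\mathcal P$ that no member of $\mathcal H_0$ matches. In particular, the test that all scores are normal has this power whenever $\|F_k-\Phi\|_\infty>C\delta_k$ for some $k\le\kappa$.*

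For fixed $\alpha<0.4$, Theorem 2(i) shows that this detection threshold has the optimal order for each $k$.

## 5. Concluding Remark

Under (A1)–(A3), the pairs $(\lambda_k,F_k)$ can be estimated at the rate $\sqrt{k/n}$, up to the relabelling in (3.1), even where the eigenfunctions cannot be estimated. Our constants are conservative, so the asymptotically exact bands of Cai and Hu (2024) remain preferable for a few well-separated components. We do not claim that (A3) is the weakest possible design condition, and we give no efficient algorithm. The low-degree lower bound of Auddy and Yuan (2023) suggests a computational obstacle when far more than $\sqrt n$ eigenvalues are tied.

## Supplementary Material

Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $L$. Dependence on $K$ is displayed. The constants are fixed in the order $C_1,C_2,C_3,K,c$, so $K\delta_D$ may be assumed as small as needed. Assumptions (A2) and (A3) give, for $b\ge1$ and $d\le D$,

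$$\#\{j:\lambda_j\ge\lambda_k/b\}\le(1+bR)k,\qquad\lambda_D\le\lambda_\kappa/4,\qquad\|\langle e,u\rangle\|_2\lesssim\delta_d|u|_d. \tag{S.1}$$

In particular, comparable eigenvalues have comparable indices, and hence comparable tolerances $\delta_k$.

Sections S.1–S.4 prove deterministically that any two members of $\mathcal C_3$ match. Section S.5 shows that the true model is a member with probability at least $1-\alpha$.

### S.1 Preliminary lemmas

Let $d_K$ and $d_W$ be the Kolmogorov and 1-Wasserstein distances, and let $Z$ be standard normal, independent of everything else. If $W$ has density at most $M$ and is independent of $Y$ and of $Y'$, then

$$d_K(W+Y,W+Y')\le M\,d_W(Y,Y'). \tag{S.2}$$

An *affine form* is a constant plus $\sum_lb_l\omega_l$ with $b\in\ell^2$. By Rosenthal's inequality, its $L^8$ norm is at most a constant times its $L^2$ norm.

Let $\mathcal F_1$ be the class of functions with $f(0)=f'(0)=0$ and $f'$ 1-Lipschitz. Let $\mathcal F_0$ be the class of hinges $f(w)=(w-x)_+-(-x)_+$, with $f'(w)=I(w>x)$. Put $\mathcal F=\mathcal F_0\cup\mathcal F_1$. For standardized $W$, define

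$$T(W,f)=\mathbb E\{Wf(W)-f'(W)\},\quad\nu(W)=\sup_{\mathcal F_1}|T(W,f)|,\quad\beta(W)=\sup_{\mathcal F_0}|T(W,f)|.$$

The last two quantities are distances from $W$ to its zero-bias transform (Goldstein and Reinert (1997)). Adding an affine function to $f$ does not change $T$. Write $\nu_l=\nu(\xi_l)$, and note that $\nu_l\lesssim1$.

**Lemma S.1.** *(i) The variable $a\cdot\xi=\sum a_l\xi_l$ has density $O(1/\|a\|)$.*

*(ii) If $\|a\|\ge1$ and $W$ is an affine form, then $d_K(a\cdot\xi,W)\lesssim\|a\cdot\xi-W\|_2$.*

*(iii) Let $W=a_l\xi_l+Y$, where $Y$ is an affine form independent of $\xi_l$. Then $|\mathbb E\{\xi_lf(W)-a_lf'(W)\}|$ is at most $a_l^2\nu_l$ for $f\in\mathcal F_1$. It is at most $Ma_l^2\nu_l$ for $f\in\mathcal F_0$ if $Y$ has density at most $M$.*

*(iv) $d_W(a\cdot\xi,\|a\|Z)\le2\sup_l|a_l|\nu_l$, and $\|F_l-\Phi\|_\infty\le2\beta(\xi_l)$.*

*Proof.* (i) A unit-norm linear combination of finitely many independent variables with densities at most $L$ has density at most $\sqrt2L$ (Rudelson and Vershynin (2015, Theorem 1.2)). Apply this to a finite part of the sum carrying at least half its variance.

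(ii) Rescale so that $\|a\|=1$, and write $W=b\cdot\xi+Y$ with $Y$ independent of $\xi$. We may assume $\|a-b\|\le1/4$. By (i) and (S.2), removing $Y$ costs $O(\mathbb E|Y|)$.

If all $a_l^2\le1/2$, split the indices into two sets, each with $\sum a_l^2\ge1/4$. Change $a$ to $b$ on one set at a time, applying (S.2) with the density of the other part.

If some $a_k^2>1/2$, change all the other coefficients first, using the density of $a_k\xi_k$. Changing $a_k$ then costs at most $L|\log(b_k/a_k)|$, since $|x|f_k(x)\le L$.

(iii) The expectation equals $T(\xi_l,g)$ for $g(x)=\mathbb Ef(a_lx+Y)$. The derivative $g'$ is Lipschitz with the stated constant.

(iv) We use two properties of the solution $f$ of Stein's equation $f'(w)-wf(w)=h(w)-\mathbb Eh(Z)$; see Chen, Goldstein and Shao (2011, Lemmas 2.3 and 2.4).

If $h$ is 1-Lipschitz, then $f'$ is 2-Lipschitz, so $d_W(W,Z)\le2\nu(W)$. For unit $a$, (iii) gives $\nu(a\cdot\xi)\le\sum|a_l|^3\nu_l$. The first claim follows by scaling.

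If $h=I(\cdot\le x)$, then $wf(w)$ increases from $\Phi(x)-1$ to $\Phi(x)$, so $f'$ has total variation at most 2. Hence $f$ is an affine function plus a signed mixture of hinges of mass at most 2. ∎

For planar random vectors, let $\rho(Y,Y')$ be the supremum of $|\mathbb P(Y\in A)^{3/5}-\mathbb P(Y'\in A)^{3/5}|$ over intersections $A$ of two open half-planes.

**Lemma S.2.** *Every linear combination of the coordinates has laws at Kolmogorov distance at most $2\rho(Y,Y')$ under $Y$ and $Y'$. If the eighth moments of $Y,Y'$ are $O(1)$, the expectations of $y_1$, $f'(y_2)$ and $y_1f(y_2)$ differ by $O(\rho(Y,Y'))$, uniformly in $f\in\mathcal F$.*

*Proof.* We have $|p-q|\le\frac53\max(p,q)^{2/5}|p^{3/5}-q^{3/5}|$, which gives the first claim. Put $k_x(y)=I(y>x)$ for $x\ge0$ and $k_x(y)=-I(y<x)$ for $x<0$. Then

$$y_1f(y_2)=\iint f'(z)k_x(y_1)k_z(y_2)\,dx\,dz,\qquad|f'(z)|\le1+|z|.$$

The quadrant indexed by $(x,z)$ has probability $O\{(1+|x|+|z|)^{-8}\}$ under both laws. The expectations therefore differ by at most a constant times

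$$\rho(Y,Y')\iint(1+|z|)(1+|x|+|z|)^{-16/5}dx\,dz\lesssim\rho(Y,Y').$$

The same argument applies to $y_1=\int k_x(y_1)dx$ and, for $f\in\mathcal F_1$, to $f'(y_2)=\int f''(z)k_z(y_2)dz$. For $f\in\mathcal F_0$, the function $f'$ is an indicator. ∎

### S.2 Comparing two sequences of scores

Let $\xi,\xi'$ be score sequences satisfying (A1), and let $(o_{lj})$ be an orthogonal operator on $\ell^2$. Put $U_j=\sum_lo_{lj}\xi_l$ and $V_l=\sum_jo_{lj}\xi_j'$. Define

$$\Delta_j'=d_K(U_j,\xi_j')+\sup_{f\in\mathcal F}\Big(\sum_l\big[\mathbb E\{\xi_lf(U_j)-o_{lj}f'(U_j)\}-o_{lj}T(\xi_j',f)\big]^2\Big)^{1/2}.$$

Define $\Delta_l$ by exchanging the two sequences and transposing the matrix.

Call column $j$ *$\delta$-regular* if $\Delta_j'\le\delta$ and $|o_{lj}|\wedge\Delta_l\le\delta$ for every $l$. Call an entry *dominant* if its square exceeds $1/2$. Each row and each column has at most one dominant entry. Let $s_j'$ be the $\ell^2$ norm of the non-dominant entries of column $j$. The same definitions and results apply to rows by symmetry.

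**Lemma S.3.** *(i) If column $j$ is $\delta$-regular, then $|o_{lj}|\nu_l\lesssim\delta$ for each of its non-dominant entries, and $s_j'\{\nu_j'+\beta(\xi_j')\}\lesssim\delta$.*

*(ii) Suppose that $o_{lj}>0$ is dominant, that its row and column are $\delta$-regular, and that $d_K(\xi_l+U_j,V_l+\xi_j')\le\delta$. Then $d_K(\xi_l,\xi_j')\lesssim\delta$.*

*Proof.* (i) Let $o=o_{lj}$ be non-dominant. The first claim is clear if $|o|\le\delta$. Otherwise $\Delta_l\le\delta$, and Lemma S.1(iii) gives

$$|o|\nu_j'\le o^2\nu_l+\delta,\qquad|o|\nu_l\le o^2\nu_j'+\delta.$$

Adding these yields $(1-2^{-1/2})|o|(\nu_l+\nu_j')\le2\delta$.

Next, $U_j-o\xi_l$ has bounded density by Lemma S.1(i). Hence, for every $f\in\mathcal F$,

$$|\mathbb E\{\xi_lf(U_j)-of'(U_j)\}|\lesssim o^2\nu_l\lesssim|o|\delta.$$

Restrict the sum in $\Delta_j'$ to the non-dominant entries. The triangle inequality gives $s_j'|T(\xi_j',f)|\lesssim\delta$.

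(ii) Put $o=o_{lj}$ and $s=(1-o^2)^{1/2}$. Write $\approx$ for Kolmogorov distance $O(\delta)$. By (i) and Lemma S.1(iv), both $U_j-o\xi_l$ and $V_l-o\xi_j'$ are within $O(\delta)$ of $sZ$ in $d_W$. The hypotheses and (S.2) therefore give

$$\xi_j'\approx o\xi_l+sZ,\qquad\xi_l\approx o\xi_j'+sZ,\qquad(1+o)\xi_l+sZ\approx(1+o)\xi_j'+sZ.$$

Multiply the last relation by $o/(1+o)$. Then add to both sides an independent centered normal variable of variance $s^2\{1-o^2/(1+o)^2\}$. Neither operation increases $d_K$, so $o\xi_l+sZ\approx o\xi_j'+sZ$. The first two relations finish the proof. ∎

### S.3 Comparing two fitted models

Fix $d\le D$ and put $\delta=\delta_d$. For models $P,P'$, let $o_{lj}=\langle\psi_l,\psi_j'\rangle$, $v_l=\lambda_l^{-1/2}\psi_l$ and $v_j'=(\lambda_j')^{-1/2}\psi_j'$.

**Lemma S.4.** *Let $P,P'\in\mathcal C_1$.*

*(i) $\lambda_d'/\lambda_d=1+O(\delta)$, $|u|_d'\asymp|u|_d$, and $|\langle(\Gamma-\Gamma')u,w\rangle|\lesssim\delta|u|_d|w|_d$.*

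*(ii) Let $\theta\ge\lambda_d/32$ and $0<g<1$. Let $Q$ and $Q'$ be the spectral projections of $\Gamma$ on $[\theta,\infty)$ and of $\Gamma'$ on $[0,(1-g)\theta]$. Then $\|Q'Q\|_{\rm op}\lesssim\delta/g$.*

*(iii) If $\lambda_j'\ge\lambda_d/16$ and $r_l=\lambda_l/\lambda_j'$, then $\sum_lo_{lj}^2(\sqrt{r_l}-1)^2\lesssim\delta^2$.*

*Proof.* (i) Stage 1 gives

$$(1-C_1\delta)\Gamma\le(1+C_1\delta)\Gamma'+C_1\delta(\lambda_d+\lambda_d')I$$

and the symmetric inequality. The min–max principle yields the first claim. The same inequalities then compare the norms, and the last claim follows from Stage 1.

(ii) This is a relative form of the argument of Davis and Kahan (1970). With $\Gamma^{-1}$ taken on the range of $Q$,

$$Q'Q=(\Gamma'Q')(Q'Q)(\Gamma^{-1}Q)+Q'(\Gamma-\Gamma')\Gamma^{-1}Q.$$

The first term has norm at most $(1-g)\|Q'Q\|_{\rm op}$. The second has norm $O(\delta)$ by (i), since $|\Gamma^{-1}Qu|_d\lesssim\theta^{-1/2}\|u\|$ and $|Q'w|_d\lesssim\theta^{1/2}\|w\|$.

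(iii) Taking $u=\psi_j'$ in (i) and maximizing over $w$ gives

$$\sum_lo_{lj}^2(\lambda_l-\lambda_j')^2/(\lambda_l+\lambda_d)\lesssim\delta^2\lambda_j'.$$

Now use $\lambda_d\le16\lambda_j'$ and $(r-1)^2/(r+1)\ge(\sqrt r-1)^2$. ∎

**Lemma S.5.** *Let $P,P'\in\mathcal C_2$.*

*(i) Rows with $\lambda_l\ge\lambda_d/4$ and columns with $\lambda_j'\ge\lambda_d/4$ are $O(\delta)$-regular.*

*(ii) If $o_{lj}>0$ is dominant and $\max(\lambda_l,\lambda_j')\ge\lambda_d/2$, then $|\lambda_l/\lambda_j'-1|+\|F_l-F_j'\|_\infty\lesssim\delta$.*

*(iii) Put $Y(w)=\langle X-\mu',\Pi_dw\rangle$. Under $P$, for indices with $\lambda_j'\ge\lambda_d/4$, we have $\|Y(v_j')-U_j\|_2\lesssim\delta$ and $\|\sum_jy_jY(v_j')\|_2\lesssim\|y\|$.*

*Proof.* Let $\mathcal W$ consist of the vectors $\sum b_lv_l$ and $\sum b_jv_j'$ with $\|b\|\le1$, where the sums run over eigenvalues at least $\lambda_d/16$. Each $w\in\mathcal W$ has $|w|_d\lesssim1$ and $\|w\|\le4\lambda_d^{-1/2}$.

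Compare $P$ or $P'$ with $\bar P$ by Lemma S.4(ii), taking $\theta=\lambda_d/16$ and $g=1/2$. This gives $\|w-\Pi_dw\|\lesssim\delta\lambda_d^{-1/2}$. As $\bar\Gamma\le\bar\lambda_d$ on $S_d^\perp$, equivalence of the norms gives $|w-\Pi_dw|_d\lesssim\delta$.

By Stage 2, the laws of $(Y(w_1),Y(w_2))$ under $P$ and $P'$ are at $\rho$-distance $O(\delta)$. For $w\in\mathcal W$, the variable $Y(w)$ has bounded variance under both models and mean zero under $P'$. Chebyshev's inequality and the Kolmogorov bound of Lemma S.2 show that its mean under $P$ is $O(1)$. The second part of that lemma improves this to $O(\delta)$. Together with (S.1), we obtain

$$\Big\|Y(w)-\sum_l\langle\phi_l,w\rangle\xi_l\Big\|_{L^2(P)}+\Big\|Y(w)-\sum_j\langle\phi_j',w\rangle\xi_j'\Big\|_{L^2(P')}\lesssim\delta. \tag{S.3}$$

Let $\lambda_l,\lambda_j'\ge\lambda_d/8$. By (S.3) and Lemma S.4(iii), the pair $(Y(v_l),Y(v_j'))$ is within $O(\delta)$ in $L^2$ of $(\xi_l,U_j)$ under $P$, and of $(V_l,\xi_j')$ under $P'$. This and (S.3) prove (iii). Lemmas S.1(ii) and S.2 also give

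$$d_K(U_j,\xi_j')\lesssim\delta,\qquad d_K(\xi_l+U_j,V_l+\xi_j')\lesssim\delta\ \text{ if }o_{lj}>0. \tag{S.4}$$

We next bound $\Delta_j'$ for $\lambda_j'\ge\lambda_d/8$. Call $l$ *near* if $r_l\in[1/2,2]$. For the other indices, the term in square brackets in $\Delta_j'$ is $O(|o_{lj}|)$, because

$$\mathbb E\xi_lf(U_j)=\mathbb E\xi_l\{f(U_j)-f(U_j-o_{lj}\xi_l)\}.$$

These terms have $\ell^2$ norm $O(\delta)$ by Lemma S.4(iii).

For a unit vector $b$ supported on near indices, put $w=\sum b_lv_l\in\mathcal W$. Apply Lemma S.2 to $(Y(w),Y(v_j'))$. An $L^2$ perturbation of size $O(\delta)$ changes the expectation of $y_1f(y_2)$ by $O(\delta)$, since all fourth moments are bounded. By (S.3) and independence,

$$\sum_lb_l\mathbb E\xi_lf(U_j)=\langle\phi_j',w\rangle\,\mathbb E\xi_j'f(\xi_j')+O(\delta).$$

Here $\langle\phi_j',w\rangle=\sum b_lr_l^{-1/2}o_{lj}=\sum b_lo_{lj}+O(\delta)$ by Lemma S.4(iii). Similarly, $\mathbb Ef'(U_j)=\mathbb Ef'(\xi_j')+O(\delta)$, where (S.4) is used for hinges. Maximizing over $b$ proves $\Delta_j'\lesssim\delta$. In the same way, $\Delta_l\lesssim\delta$ for $\lambda_l\ge\lambda_d/8$.

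If $\lambda_j'\ge\lambda_d/4$ and $\lambda_l<\lambda_d/8$, Lemma S.4(iii) gives $|o_{lj}|\lesssim\delta$. This and its symmetric version prove (i).

In (ii), the eigenvalue bound follows from Lemma S.4(iii). Both the row and the column are then regular, and Lemma S.3(ii) applies by (S.4). ∎

### S.4 Locating the nearly normal scores

Compare $P\in\mathcal C_2$ with $P^\circ$, which now plays the role of $P'$. Let $j\in J$, so that $\beta(\xi_j^\circ)>K\delta_j$. Lemmas S.5 and S.3, with $d=j$, show that the non-dominant part of column $j$ has norm $O\{\delta_j/\beta(\xi_j^\circ)\}=O(1/K)$.

For $K$ large, this column therefore has a dominant entry, in a row that we call $\iota(j)$. The map $\iota$ is injective. Choose the signs in $P$ to make all dominant entries positive. Then

$$|\lambda_{\iota(j)}/\lambda_j^\circ-1|+\|F_{\iota(j)}-F_j^\circ\|_\infty+\beta(\xi_j^\circ)\|\psi_{\iota(j)}-\psi_j^\circ\|\lesssim\delta_j,\qquad j\in J. \tag{S.5}$$

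The remaining scores are nearly normal:

$$\|F_l-\Phi\|_\infty\lesssim K\delta_l\quad\text{if }l\notin\iota(J)\text{ and }\lambda_l\ge\lambda_\kappa/2. \tag{S.6}$$

Indeed, $l<D$ by (S.1), so we may take $d=l$. If row $l$ has no dominant entry, Lemma S.3(i) gives $\beta(\xi_l)\lesssim\delta_l$. If $(l,j)$ is dominant, then $\lambda_j^\circ/\lambda_l=1+O(\delta_l)$. Hence $j<D$ and $j\asymp l$, while $j\notin J$ gives $\beta(\xi_j^\circ)\le K\delta_j$. Lemmas S.1(iv) and S.5(ii) now yield (S.6).

It remains to match the eigenvalues of these scores. We use the following consequence of the Cauchy–Schwarz inequality.

(H) If the rows of $(b_{lj})$ have norm at most $r$ and the columns of $(b_{lj}')$ have norm at most $r'$, then $(|b_{lj}b_{lj}'|)$ has operator norm at most $rr'$.

Fix $d\le D$ and put $\delta=\delta_d$. Under $P$, write $W_j=\mathbb EW_j+\sum_la_{lj}\omega_l$ for $j\in J_d$, keeping the label $l$ for the score $\xi_l$. By Lemma S.5(iii), $A=(a_{lj})$ has bounded operator norm, and its $j$th column is within $O(\delta)$ of $(o_{lj})_l$. For $K$ large, this column is within $1/4$ of the coordinate vector of $\xi_{\iota(j)}$.

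**Lemma S.6.** *For $P\in\mathcal C_2$, $\|H_y-\mathbb EH_y\|_4\lesssim\|y\|$.*

*Proof.* Rosenthal's inequality handles the linear part of $H_y$. It suffices to treat $\Xi=\sum_jy_j(W_j-x_j)_+$, centered, with $y_j\ge0$. This is a convex function of $\omega$ with subgradient

$$G_l=\sum_jy_ja_{lj}I(W_j>x_j),\qquad\sum_lG_l^2\lesssim\|y\|^2.$$

Let a superscript $(l)$ denote replacement of $\omega_l$ by an independent copy $\omega_l^*$. Put $\zeta_l=\omega_l-\omega_l^*$ and $\Theta=\sum_l(\Xi-\Xi^{(l)})_+^2$. The Efron–Stein inequality and exchangeability give

$$\mathbb E\Xi^2\le\mathbb E\Theta,\qquad\operatorname{Var}(\Xi^2)\le8\mathbb E(\Xi^2\Theta)+2\mathbb E\Theta^2.$$

Hence $\mathbb E\Xi^4\lesssim\mathbb E\Theta^2$. By convexity $\Theta\le\sum\zeta_l^2G_l^2$, so the Cauchy–Schwarz inequality gives

$$\mathbb E\Theta^2\lesssim\|y\|^2\sum_l\mathbb E\{(1+\omega_l^4)G_l^2\}.$$

Since $G_l^{(l)}$ is independent of $\omega_l$, we have $\sum_l\mathbb E\{(1+\omega_l^4)(G_l^{(l)})^2\}\lesssim\|y\|^2$. Also,

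$$|G_l-G_l^{(l)}|\le\sum_jy_j|a_{lj}|\,I(|W_j-x_j|\le|a_{lj}\zeta_l|).$$

Separate the term with $\iota(j)=l$, if there is one. For any two other indices $j\ne j'$, the pair $(W_j,W_{j'})$ has bounded density given $(\omega_l,\omega_l^*)$, because its coefficients on $(\xi_{\iota(j)},\xi_{\iota(j')})$ have determinant at least $1/2$. Expanding the square, we get

$$\mathbb E\{(G_l-G_l^{(l)})^2\mid\omega_l,\omega_l^*\}\lesssim\sum_jy_j^2a_{lj}^2+\zeta_l^2\Big(\sum_jy_ja_{lj}^2\Big)^2.$$

Multiply by $1+\omega_l^4$, take expectations and sum over $l$. By (H), the result is $O(\|y\|^2)$. ∎

**Lemma S.7.** *For $P\in\mathcal C_2$ and all $u,y$,*

$$\Big|\operatorname{Cov}_P(\langle X,u\rangle,H_y)-\sum_{j\in J_d}y_j\gamma_j\langle\phi_{\iota(j)},u\rangle\Big|\lesssim\delta|u|_d\|y\|.$$

*Proof.* The contribution of $e$ is of the required order by (S.1) and Lemma S.6. It thus suffices to show that the matrix $B_{lj}=\mathbb E(\xi_lH_j)$ differs from $\gamma_jI\{l=\iota(j)\}$ by $O(\delta)$ in operator norm.

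Let $l=\iota(j)$. Replacing $W_j$ by $U_j$ and using regularity of column $j$ gives $B_{lj}=o_{lj}\gamma_j+O(\delta)$. Lemma S.3(i) gives $(1-o_{lj})|\gamma_j|\lesssim\delta$. These entries lie in distinct rows and columns, so their errors have operator norm $O(\delta)$.

For $l\ne\iota(j)$, the variable $W_j-a_{lj}\xi_l$ has bounded density. By Lemma S.1(iii),

$$B_{lj}=a_{lj}\{\mathbb P(W_j>x_j)-p_j\}+O\{(a_{lj}-o_{lj})^2+o_{lj}^2\nu_l\}.$$

By Lemma S.1(ii) and (S.4), $\mathbb P(W_j>x_j)-p_j=O(\delta)$. The first term therefore has operator norm $O(\delta)$. The matrix $(a_{lj}-o_{lj})$ has bounded rows and columns of norm $O(\delta)$, so (H) handles the second term.

For the last term, distinguish two groups of rows. Rows with $\lambda_l\ge\lambda_d/4$ are regular, so their non-dominant entries $o_{lj}\nu_l$ have row norm $O(\delta)$ by Lemma S.3(i). In the other rows $\lambda_l/\lambda_j^\circ<1/2$, so the entries $o_{lj}$ have column norm $O(\delta)$ by Lemma S.4(iii). Apply (H) to each group. ∎

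**Lemma S.8.** *Let $P,P'\in\mathcal C_3$ have maps $\iota,\iota'$. If $K$ is large enough, then for all $d\le D$,*

$$\#\{l\notin\iota(J):\lambda_l\ge\lambda_d\}\le\#\{l\notin\iota'(J):\lambda_l'>(1-K\delta_d)\lambda_d\}.$$

*Proof.* For $j\in J_d$ we have $|\gamma_j|\gtrsim K\delta_d$. Stage 3 and Lemma S.7, applied to both models with $y_j/\gamma_j$ in place of $y_j$, give

$$\Big|\Big\langle\sum_{j\in J_d}y_j(\phi_{\iota(j)}-\phi'_{\iota'(j)}),u\Big\rangle\Big|\lesssim K^{-1}|u|_d\|y\|. \tag{S.7}$$

Define the finite sets

$$I=\{l:\lambda_l\ge\lambda_d\}\cup\iota(J_d),\qquad I'=\{l:\lambda_l'>(1-K\delta_d)\lambda_d\}\cup\iota'(J_d).$$

Suppose that $\#I>\#I'$. Then some unit vector $u\in\operatorname{span}\{\psi_l:l\in I\}$ is orthogonal to every $\psi_l'$ with $l\in I'$. In particular, $|u|_d\lesssim\lambda_d^{1/2}$.

Write $u=u_1+u_2$, where $u_1$ is the projection of $u$ on the $\psi_l$ with $\lambda_l\ge\lambda_d$. Lemma S.4(ii) gives $|\langle u_1,u\rangle|\lesssim1/K$. Moreover, $u_2=\sum_{J_d}y_j\phi_{\iota(j)}$ with $\|y\|\lesssim\lambda_d^{-1/2}$, so (S.7) gives $|\langle u_2,u\rangle|\lesssim1/K$. Thus $1\lesssim1/K$, which is false for large $K$. Hence $\#I\le\#I'$.

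Now let $j\in J\setminus J_d$. If $\lambda_j^\circ>3\lambda_d^\circ/2$, then (S.5) gives $\iota(j)\in I$ and $\iota'(j)\in I'$. If $\lambda_j^\circ<2\lambda_d^\circ/3$, neither inclusion holds. Therefore $\#(I\cup\iota(J))\le\#(I'\cup\iota'(J))$. Subtract $\#J$ from both sides. ∎

**Lemma S.9.** *If $P,P'\in\mathcal C_3$, then $P'$ matches $P$.*

*Proof.* List the complements of $\iota(J)$ and $\iota'(J)$ as $l_1<l_2<\cdots$ and $l_1'<l_2'<\cdots$. Define

$$\pi(\iota'(j))=\iota(j),\qquad\pi(l_i')=l_i.$$

Consider a pair in which one index is at most $\kappa$.

For a pair of the first kind, (S.5) and (S.1) show that both indices are below $D$ and comparable to $j$. Then (3.1) follows from (S.5) and Lemma S.4(i). So does (3.2), since $\|F_{\iota(j)}-\Phi\|_\infty\lesssim\beta(\xi_j^\circ)$.

For a pair of the second kind, suppose by symmetry that $l_i\le\kappa$. Lemma S.8 with $d=l_i$ gives

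$$\lambda'_{l_i'}>(1-K\delta_{l_i})\lambda_{l_i}\ge0.8\lambda'_{l_i}.$$

By (S.1), $l_i'<D$ and $l_i'\lesssim l_i$. We may therefore apply Lemma S.8 with the models exchanged and $d=l_i'$. It follows that $l_i'\asymp l_i$ and that the two eigenvalues have ratio $1+O(K\delta_{l_i})$. By (S.6), both CDFs are within $O(K\delta_{l_i})$ of $\Phi$. Together with Lemma S.4(i), this proves (3.1) and (3.2). ∎

### S.5 Proof of Theorem 1

The next lemma combines the median of means (see Lugosi and Mendelson (2019)) with the Gaussian perturbation method of Catoni and Giulini (2017).

**Lemma S.10.** *Let $A,A'$ be functions of $X$ with values in separable Hilbert spaces. Suppose that*

$$\|\langle A-\mathbb EA,u\rangle\|_4^2\le\langle\Sigma u,u\rangle,\qquad\|\langle A'-\mathbb EA',w\rangle\|_4^2\le\langle\Sigma'w,w\rangle,$$

*where $\Sigma,\Sigma'$ have operator norm at most $M$ and trace at most $Mq$, with $q=d+t$. Then, with probability at least $1-e^{-q}$, for all $u,w$,*

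$$|\widehat C_d(\langle A,u\rangle,\langle A',w\rangle)-\operatorname{Cov}(\langle A,u\rangle,\langle A',w\rangle)|\lesssim M\delta_d\|u\|\|w\|.$$

*Proof.* It suffices to treat finite-dimensional subspaces, since the failure events increase with the subspace and the median is continuous.

Let $E_b(u,w)$ be the error of the average in block $b$; it is bilinear in $(u,w)$. Put $h(u,w)=\langle\Sigma u,u\rangle^{1/2}\langle\Sigma'w,w\rangle^{1/2}$. Call the block *bad* at $(u,w)$ if $|E_b(u,w)|>C_0\delta_dh(u,w)$. By Chebyshev's inequality, this has probability at most $e^{-64}$ for a large absolute constant $C_0$. The number $Q(u,w)$ of bad blocks thus satisfies $\mathbb Ee^{64Q(u,w)}\le e^q$.

Let $g,g'$ be independent $N(0,I/q)$ vectors, and let $\mathbb E_g$ denote expectation over them. By Markov's inequality, $\mathbb E_ge^{64Q(g,g')}\le e^{2q}$ with probability at least $1-e^{-q}$. For unit $u,w$, the law of $(u+g,w+g')$ has Kullback–Leibler divergence $q$ from that of $(g,g')$. On the event above, the Donsker–Varadhan inequality gives

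$$\mathbb E_gQ(u+g,w+g')\le3q/64\quad\text{for all unit }u,w.$$

Suppose that the median error at some unit $(u,w)$ exceeds $16MC_0\delta_d$ in absolute value. Then so does the error of at least $q/2$ blocks. For each such block, symmetry of $g$ and then of $g'$ shows that $|E_b(u+g,w+g')|\ge|E_b(u,w)|$ with probability at least $1/4$. Also $\mathbb E_gh(u+g,w+g')\le2M$, so $h(u+g,w+g')\le16M$ with probability at least $7/8$.

Each of these blocks is therefore bad at $(u+g,w+g')$ with probability at least $1/8$. This gives $\mathbb E_gQ(u+g,w+g')\ge q/16$, a contradiction. ∎

We now show that the true model fails each stage at level $d$ with probability at most $e^{-d-t}$. In each case we condition on the earlier parts of the sample and assume that the earlier stages were passed.

*Stage 1.* Apply Lemma S.10 with $A=A'=(\Gamma+\lambda_d)^{-1/2}X$. By Rosenthal's inequality, $\Sigma$ can be a constant multiple of $\operatorname{Cov}(A)$. It has norm $O(1)$ and trace $O(d)$ by (A2) and (A3). By (S.1), replacing the covariance of $X$ by $\Gamma$ costs $O(\delta_d|u|_d|w|_d)$. This fixes $C_1$.

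*Stage 2.* By (S.1), the sets in this stage have VC dimension $v\lesssim d$. Li, Long and Srinivasan (2001) proved the following for $a,p\in(0,1)$ and $x>0$. If the sample size exceeds an absolute constant times $\{v\log(e/p)+x\}/(a^2p)$, then with probability at least $1-e^{-x}$,

$$|\mathbb P_n(A)-P(A)|\le a\{\mathbb P_n(A)+P(A)+p\}\quad\text{for all }A\text{ in the class}.$$

This inequality is trivial for $a\ge1$. Apply it for every $i\ge1$, with $p=2^{-i}$, $x=d+t+i$ and $a\asymp\delta_d\sqrt{i/p}$, so that $a\lesssim\delta_dp^{-3/5}$. The total failure probability is at most $e^{-d-t}$.

Given $A$ with $\bar p=\max\{\mathbb P_n(A),P(A)\}>0$, choose $p\in[\bar p/2,\bar p]$. Then

$$|\mathbb P_n(A)^{3/5}-P(A)^{3/5}|\le\bar p^{-2/5}|\mathbb P_n(A)-P(A)|\lesssim\delta_d.$$

This fixes $C_2$.

*Stage 3.* Apply Lemma S.10 with the same $A$ as in Stage 1 and $A'=(H_j)_{j\in J_d}$. By Lemma S.6, $\Sigma'$ can be a constant multiple of the identity, and $\#J_d\lesssim d$. This fixes $C_3$, uniformly over all large $K$.

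The total failure probability is at most $3\sum_{d\ge1}e^{-d-t}\le\alpha$. Lemma S.9 completes the proof. ∎

### S.6 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* We hide one non-normal direction in a Gaussian vector, as in Diakonikolas, Kane and Stewart (2017). Put

$$\lambda_j=j^{-\tau}\ \ (j\le k/2),\qquad\lambda_j=k^{-\tau}\ \ (k/2<j\le k),\qquad\lambda_j=j^{-\tau}/4\ \ (j>k).$$

Then (A2) holds with $R$ depending only on $\tau$. The eigenspace of $\lambda_k$ has dimension $d=\lceil k/2\rceil$. Let $P_0$ be the centered Gaussian model with this covariance.

Fix a function $g$ with $|g|\le1$ that is nonzero and orthogonal to $1,x,x^2$ in $L^2(\Phi)$. Put $b^2=d/(8n)$. For $v\in\{\pm d^{-1/2}\}^d$, let $P_v$ have density $1+bg(\langle v,z\rangle)$ with respect to $P_0$, where $z$ is the standardized coordinate vector in that eigenspace.

Choose an eigenbasis with $\psi_k=v$. Under $P_v$ the scores are independent, and (A1) holds with an absolute constant. Also, $\|F_k-\Phi\|_\infty$ is a fixed positive multiple of $b$, hence at least $2c_0\sqrt{k/n}$.

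The Hermite expansion of $g$ has no terms of degree below three, so

$$|\mathbb E_0\,g(\langle v,z\rangle)g(\langle v',z\rangle)|\le\langle v,v'\rangle^2.$$

Let $v,v'$ be independent and uniform, and let $\bar P_n$ be the average of the laws $P_v^{\otimes n}$. Since $\langle v,v'\rangle$ is sub-Gaussian with variance parameter $1/d$,

$$1+\chi^2(\bar P_n,P_0^{\otimes n})\le\mathbb E\exp(nb^2\langle v,v'\rangle^2)\le(1-2nb^2/d)^{-1/2}=2/\sqrt3.$$

The total variation distance is therefore below $0.2$, which proves (i). For (ii), apply (i) to the test that rejects when $\max_{j\le k}\|\widehat F_j-\Phi\|_\infty\ge c_0\sqrt{k/n}$. ∎

*Proof of Proposition 1.* Divide the basis vectors $e_1,\dots,e_{m^2}$ into $m$ blocks of size $m$. In $X_m$, block $b$ has eigenvalue $1+b/m$ and scores with law $F$. The remaining basis vector $e_0$ has eigenvalue 1 and a normal score.

Let $w_0=e_0$, and let $w_b$ be the normalized sum of the vectors in block $b$. Let $Q$ be the orthogonal map with $Qw_b=w_{b-1}$ for $b\ge1$ and $Qw_0=w_m$ that fixes the orthogonal complement of these vectors. Put

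$$X_m'=\sqrt2\,\xi_0Qe_0+\sum_{l\ge1}\lambda_l^{1/2}\xi_lQe_l.$$

Its covariance exceeds that of $X_m$ by $1/m$ times the projection on $\operatorname{span}\{w_0,\dots,w_{m-1}\}$.

For $\|u\|\le r$, write $\langle X_m,u\rangle=a\cdot\xi$ and $\langle X_m',u\rangle=a'\cdot\xi$. Then $|\|a\|^2-\|a'\|^2|\le r^2/m$. For $l\ge1$ we have $\|Qe_l-e_l\|=\sqrt{2/m}$, so $|a_l-a_l'|\le2r/\sqrt m$.

The set $I=\{l\ge1:|a_l|>m^{-1/4}\}$ has at most $2r^2\sqrt m$ elements. The two sums over $I$ therefore differ by $o(1)$ in $L^2$. Outside $I$, all coefficients of non-normal scores are $o(1)$. By Lindeberg replacement, the characteristic functions of the two remaining sums at 1 are within $o(1)$ of those of centered normal laws, whose variances differ by $o(1)$. All these bounds are uniform in $u$, and independence completes the proof. ∎
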